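# A short proof of the detectability threshold of the neural-prior stochastic block model

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic block model (SBM) is the standard test case for community detection. In the neural-prior version of Duranthon and Zdeborová, a perceptron applied to the node features decides the communities. By linearizing a message-passing algorithm, they predicted a detectability transition at $\lambda^2(1+4\alpha/\pi^2)=1$. Here $\lambda$ is the signal-to-noise ratio of the graph and $\alpha$ is the number of nodes per feature. We prove this threshold at every average degree. Above it, a spectral algorithm partially recovers the communities, for both Gaussian and binary weights. At and below it, no estimator does so for Gaussian weights. For binary weights no rotation-invariant estimator does so, and we show that this restriction is needed. The proof uses neighborhoods of bounded depth, Gordon's inequality, one integration by parts and a second moment.

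## 1 Introduction

In the sparse SBM with two communities, a partition correlated with the true one can be found exactly when a signal-to-noise ratio exceeds one. Decelle et al. (2011) predicted this, and Mossel et al. (2015, 2018) and Massoulié (2014) proved it.

Node features lower this threshold. Most models draw the features given the communities. Duranthon and Zdeborová (2023) reverse the order and let a neural network compute the communities from the features. They analyze the single-layer case, the GLM–SBM, with an algorithm called AMP–BP. Their paper has no formal theorem. Its central analytical result is the detectability threshold

$$\lambda_c=\Big(1+\frac{4\alpha}{\pi^2}\Big)^{-1/2},\tag{1}$$

which they obtain from a heuristic variance computation for the linearized algorithm.

We prove this threshold as a statement about the model (Theorem 1). We know of no earlier proof. The argument is short because the Gaussian features do the long-range work. From the graph we need only two local averages. We count no long paths and use no reconstruction theorem, either for trees or for the SBM.

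We also prove that binary weights allow exact recovery at bounded degree, as the same authors predicted. We do not prove their conjecture that AMP–BP attains the Bayes-optimal overlap, and the algorithm we analyze above the threshold is not AMP–BP.

## 2 The neural-prior stochastic block model

### 2.1 Definition

**GLM–SBM:** There are $N$ nodes. The feature matrix $F\in\mathbb R^{N\times M}$ has independent $\mathcal N(0,1/M)$ entries and rows $F_\mu$. The weights $w\in\mathbb R^M$ are independent of $F$ and have i.i.d. entries. These are either standard normal (the *Gaussian prior*) or uniform on $\pm1$ (the *binary prior*). We set

$$u=w/|w|,\qquad g=Fu,\qquad s_\mu=\operatorname{sign}(g_\mu).$$

Given $F$ and $w$, the edges are independent, with

$$P(A_{\mu\nu}=1\mid F,w)=\frac cN(1+\theta s_\mu s_\nu),\qquad \theta=\frac{\lambda}{\sqrt c}\in[-1,1].$$

We observe $A$ and $F$. The parameters $c>0$ and $\lambda$ are fixed and known, and $N/M\to\alpha\in(0,\infty)$.

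**Notation:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a square matrix of any size, $\tau(X)=\frac1M\operatorname{tr}X$. "With high probability" (w.h.p.) means with probability tending to one. We use Sheppard's formula: for fixed unit vectors $u,u'$,

$$E\big[\operatorname{sign}(F_\mu\cdot u)\operatorname{sign}(F_\mu\cdot u')\big]=\tfrac2\pi\arcsin(u\cdot u').\tag{2}$$

### 2.2 Related work

The constant $1+4\alpha/\pi^2$ already appears in Aubin et al. (2019), as a stability threshold for a dense spiked matrix with the same prior. They prove a formula for the mutual information of that model. Their theorems on the spectral transition cover the linear activation but not the sign.

The closest sparse result is the threshold of the contextual SBM of Deshpande et al. (2018), proved by Lu and Sen (2023). Their estimator counts long self-avoiding walks that mix graph steps with feature steps. Gong et al. (2026) and Le Minh (2027) treat multi-layer and heterogeneous versions. In these models the features are generated from the labels.

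Our algorithm comes instead from work on phase retrieval. Lu and Li (2020) introduced the splitting of a weighted covariance matrix into a signal column and an independent block. The map $K\mapsto K(I+K)^{-1}$ below is a matrix form of the preprocessing of Mondelli and Montanari (2019). Both papers assume independent responses, and the second relies on free probability. We prove the one-sided statement we need directly, applying Gordon's inequality in the manner of Thrampoulidis et al. (2015). Distance matrices were used for the SBM by Stephan and Massoulié (2019). Our clipping step is a relative of the correlation-preserving projection of Hopkins and Steurer (2017).

Deriving non-recovery from a second moment follows Banks et al. (2016), and bounding that moment by sub-Gaussian tails follows Perry et al. (2018). The change of measure in (7) is the planting trick of Achlioptas and Coja-Oghlan (2008). What is particular to this model is that the plain second moment is sharp.

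## 3 Bayes-optimal estimation of communities

Estimators $\hat s\in\{\pm1\}^N$ and $\hat w\ne0$ are functions of $(A,F)$ and possibly of independent randomness. They are scored by

$$q_S=\frac{|\hat s\cdot s|}{N},\qquad q_W=\frac{|\hat w\cdot u|}{|\hat w|}.$$

Relative to an Erdős–Rényi graph with edge probability $c/N$, the likelihood of $w$ is

$$L(w)=\prod_{\mu<\nu}\Big(1+\theta s_\mu s_\nu\frac{NA_{\mu\nu}-c}{N-c}\Big).$$

Let $\bar L$ be its average over the prior. The posterior has density $L/\bar L$ with respect to the prior.

Draw $w'$ from the posterior, independently of $w$ given the data. Let $u'$ and $s'$ be its direction and labels, and set

$$x=\frac{s\cdot s'}N,\qquad \varphi=\arcsin(u\cdot u').$$

Every estimator satisfies

$$E\,q_W^2\le(E\sin^2\varphi)^{1/2},\qquad E\,q_S^2\le(E\,x^2)^{1/2}.\tag{3}$$

Indeed, let $\Sigma=E[uu^T\mid A,F]$. Then $E[q_W^2\mid A,F]\le\|\Sigma\|\le(\operatorname{tr}\Sigma^2)^{1/2}$, and $\operatorname{tr}\Sigma^2=E[(u\cdot u')^2\mid A,F]$. Jensen's inequality gives the first bound. Replacing $u$ by $s/\sqrt N$ gives the second.

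## 4 The spectral algorithm

### 4.1 Algorithm

On a tree, labels at distance $d$ have correlation $\theta^d$. We collect these correlations in a matrix and use it to weight the covariance of the features.

---

**Input:** $A$, $F$, $\theta$, and constants $\kappa,D,r,\epsilon$.

1. Set aside the last $\lfloor\kappa N\rfloor$ nodes. Steps 2–4 use only the other nodes, their features and the edges among them.
2. Delete all edges at nodes of degree greater than $D$, and let $d$ be the distance in the remaining graph. Set $B_{\mu\nu}=\theta^{d(\mu,\nu)}$ if $1\le d(\mu,\nu)\le r$, and $B_{\mu\nu}=0$ otherwise. Let $\bar B=B/\sqrt{\tau(B^2)}$.
3. Find $\beta\ge1$ such that $H=\max(\beta\bar B,-1)$ has $\tau(H^2)=1$. The maximum acts on eigenvalues. Set $K=H/(1+\epsilon)$ and $T=K(I+K)^{-1}$.
4. Draw $\hat w$ uniformly among the unit eigenvectors of $F^TTF$ with the largest eigenvalue.
5. Set $\hat s_\mu=\operatorname{sign}(F_\mu\cdot\hat w)$ on the nodes set aside, and $\hat s_\mu=1$ elsewhere.

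**Output:** $\hat w$ and $\hat s$ (arbitrary if $B=0$).

---

The cost is polynomial. The main operations are two diagonalizations and the solution of a piecewise quadratic equation for $\beta$.

### 4.2 Threshold theorem

**Theorem 1.** *Let $\alpha,c>0$ and $|\lambda|\le\sqrt c$, and define $\lambda_c$ by (1).*

*(a) Let $|\lambda|>\lambda_c$. There are constants $\kappa,D,r,\epsilon,\delta>0$, depending only on $\alpha,c,\lambda$, such that for either prior the algorithm achieves $q_S\ge\delta$ and $q_W\ge\delta$ w.h.p.*

*(b) Let $|\lambda|\le\lambda_c$ and let the prior be Gaussian. Then $q_S\to0$ and $q_W\to0$ in probability for every estimator.*

*(c) Let $|\lambda|\le\lambda_c$ and let the prior be binary. Then $q_S\to0$ in probability for every estimator that uses $F$ only through $FF^T$.*

The class in (c) contains the linearized AMP–BP iteration from which (1) was predicted, run for any number of steps. It also contains our $\hat s$, whose law given the data is unchanged when the features are rotated. Part (c) cannot be extended to all estimators (Proposition 5).

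## 5 Phase transitions

### 5.1 Both priors, partial recovery above the threshold

The nodes kept in step 1 form a GLM–SBM with the same $\theta$ and with limiting parameters $(1-\kappa)c$ and $(1-\kappa)\alpha$. Fix $\kappa>0$ small enough that this instance is still above its threshold. Until we return to the nodes set aside, all symbols refer to this smaller instance.

There is one lemma for each of steps 2, 3 and 4. The first is the only place where the graph enters. It is proved in Appendix A.

**Lemma 2.** *If $|\lambda|>\lambda_c$, there are constants $D,r,C,\epsilon>0$ such that w.h.p.*

$$\tau(\bar B)=0,\qquad\tau(\bar B^2)=1,\qquad\|\bar B\|\le C,\qquad g^T\bar Bg\ge1+2\epsilon.\tag{4}$$

The second says that clipping the spectrum at $-1$ loses nothing.

**Lemma 3.** *Under (4), the number $\beta$ of step 3 exists and is at most $2C\sqrt{N/M}$. Moreover $g^THg-\tau(H)\ge1+2\epsilon$.*

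*Proof.* Let $\bar B_+$ be the positive part of $\bar B$. Since $\bar B$ has trace zero, $2\tau(\bar B_+)=\tau(|\bar B|)\ge1/C$. By Cauchy–Schwarz,

$$\tau(H^2)\ge\beta^2\tau(\bar B_+^2)\ge\frac{\beta^2M}{4C^2N}.$$

Also $\tau(H^2)$ is continuous in $\beta$ and is at most $1$ at $\beta=1$. This gives the existence of $\beta$ and its bound.

Write $H=\beta\bar B+Q$. Then $Q\succeq0$, $HQ=-Q$ and $\tau(Q)=\tau(H)$. By Cauchy–Schwarz again,

$$1=\tau(H^2)=\beta\,\tau(H\bar B)-\tau(Q)\le\beta-\tau(H).$$

Hence $g^THg-\tau(H)\ge\beta(1+2\epsilon)-(\beta-1)\ge1+2\epsilon$. ∎

The third is a statement about Gaussian matrices. It is proved in Appendix B.

**Lemma 4.** *Fix $\sigma\in(0,1)$. Let $g\in\mathbb R^N$ and the symmetric matrix $K$ be deterministic, with $|g|\le1/\sigma$, $\|K\|\le1/\sigma$ and*

$$I+K\succeq\sigma I,\qquad\tau(K^2)\le1-\sigma,\qquad g^TKg-\tau(K)\ge1+\sigma.\tag{5}$$

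*Let $Z\in\mathbb R^{N\times(M-1)}$ have independent $\mathcal N(0,1/M)$ entries. Set $X=(g\ \ Z)$ and $T=K(I+K)^{-1}$. There is $\delta_0=\delta_0(\sigma,\alpha)>0$ such that w.h.p., uniformly in $K$ and $g$, every unit top eigenvector $v$ of $X^TTX$ has $|v_1|\ge\delta_0$.*

**Proof of Theorem 1(a).** Complete $u$ to an orthonormal basis of $\mathbb R^M$. In this basis $F=(g\ \ Z)$. The graph depends on $F$ only through $g$, so $Z$ is a Gaussian matrix independent of $(w,g,A)$.

We have $|g|^2\to\alpha$ in probability. By Lemmas 2 and 3, w.h.p. the matrix $K=H/(1+\epsilon)$ has bounded norm and satisfies

$$I+K\succeq\frac{\epsilon}{1+\epsilon}I,\qquad\tau(K^2)=\frac1{(1+\epsilon)^2},\qquad g^TKg-\tau(K)\ge\frac{1+2\epsilon}{1+\epsilon}.$$

So Lemma 4 applies conditionally on $(w,g,A)$, with a fixed $\sigma$. It gives $q_W\ge\delta_0$ w.h.p.

The features of the nodes set aside are independent of $(u,\hat w)$. Given $(u,\hat w)$, the products $\hat s_\mu s_\mu$ on these nodes are i.i.d., with mean $\frac2\pi\arcsin(u\cdot\hat w)$ by (2). The labels of the other nodes sum to $o(N)$ w.h.p. Therefore $q_S\ge\frac{2\kappa}\pi\arcsin\delta_0-o(1)$ w.h.p. ∎

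### 5.2 Gaussian prior, no recovery up to the threshold

The proof rests on one instance of Cauchy–Schwarz. For all real $x$ and $\varphi$,

$$x^2\le\Big(1+\frac{4\alpha}{\pi^2}\Big)\Big[\Big(x-\frac{2\varphi}\pi\Big)^2+\frac{\varphi^2}\alpha\Big].\tag{6}$$

**Proof of Theorem 1(b).** Fix $\delta>0$ and let $\mathcal B=\{|x|+|\varphi|\ge\delta\}$, with $x$ and $\varphi$ as in Section 3. By (3) it suffices to show that $P(\mathcal B)\to0$.

Let $E_0$ be the expectation under which $F,A,w,w'$ are independent, $A$ is Erdős–Rényi, and $w,w'$ follow the prior. Relative to this law, the true joint law has density $L(w)L(w')/\bar L$. Moreover $P(\bar L\le1/N)=E_0[\bar L\,\mathbf 1_{\bar L\le1/N}]\le1/N$. Hence

$$P(\mathcal B)\le\frac1N+N\,E_0\big[L(w)L(w')\mathbf 1_{\mathcal B}\big].\tag{7}$$

Averaging over the edges gives

$$E_0[L(w)L(w')\mid F,w,w']=\prod_{\mu<\nu}\Big(1+\frac{\lambda^2}{N-c}s_\mu s'_\mu s_\nu s'_\nu\Big)\le e^{N\lambda^2x^2/2+O(1)}.$$

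Under $E_0$ and given $w,w'$, the signs $s_\mu s'_\mu$ are i.i.d. with mean $2\varphi/\pi$, by (2). By Hoeffding's inequality, each of the $N+1$ values of $x$ has conditional probability at most $e^{-N(x-2\varphi/\pi)^2/2}$.

Under $E_0$ the vectors $u,u'$ are independent and uniform on the sphere. So the density of $\varphi$ on $[-\pi/2,\pi/2]$ is at most

$$\sqrt M\cos^{M-2}\varphi\le\sqrt M\,e^{-(M-2)(\varphi^2/2+\varphi^4/12)}.$$

These three bounds show that the expectation in (7) is at most $\exp\big(\frac N2\max_{\mathcal B}f+o(N)\big)$, where

$$f(x,\varphi)=\lambda^2x^2-\Big(x-\frac{2\varphi}\pi\Big)^2-\frac{\varphi^2}\alpha-\frac{\varphi^4}{6\alpha}.$$

Since $|\lambda|\le\lambda_c$, inequality (6) gives $f\le-\varphi^4/(6\alpha)$. Also $f(x,0)=-(1-\lambda^2)x^2$, and $\lambda^2<1$. So $f$ is negative away from the origin. By compactness $\max_{\mathcal B}f<0$, and $P(\mathcal B)\to0$. ∎

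### 5.3 Binary prior, rotation invariance and exact recovery

**Proof of Theorem 1(c).** For an orthogonal matrix $O$, the map $(F,u)\mapsto(FO,O^Tu)$ preserves $s$, $FF^T$ and the law of $F$. So the law of $(A,FF^T,s)$ given $u$ does not depend on $u$. This law is therefore the same for both priors, and (b) applies. ∎

Exhaustive search can exploit the discreteness of the weights. The following two facts are proved in Appendix C. Theorem 1 does not depend on them.

**Proposition 5.** *Let the prior be binary.*

*(a) If $c=\lambda^2=1/10$, $\lambda>0$ and $\alpha=21$, then $\lambda<\lambda_c$, yet some estimator has $q_S$ and $q_W$ bounded away from zero w.h.p.*

*(b) If $\alpha(1-e^{-\lambda^2/4})\ge2$, then w.h.p. the only maximizers of $L$ on $\{\pm1\}^M$ are $\pm w$. Maximum likelihood thus achieves $q_S=q_W=1$.*

By (b), for every $c>0$ and $\lambda\ne0$, exact recovery is possible once $\alpha$ is large enough. We do not claim that the constant is sharp.

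## 6 Conclusions

The detectability threshold of the GLM–SBM is the one predicted by linearizing AMP–BP. For Gaussian weights it is both the statistical and the computational threshold. For binary weights it is the threshold of rotation-invariant methods, and exhaustive search sometimes beats it.

Several predictions of Duranthon and Zdeborová (2023) are not addressed here. They include the value of the optimal overlap above $\lambda_c$, the behavior of the nonlinear AMP–BP iteration, and the exact locations of the first-order transitions.

## Appendix A. Two local averages

We prove Lemma 2. The entries of $g$ are i.i.d. $\mathcal N(0,1/M)$. So $(A,s)$ is an ordinary SBM with uniform labels. The moduli $|g_\mu|$ are independent of $(A,s)$ and have mean $\sqrt{2/(\pi M)}$.

The matrix $B$ has zero diagonal and entries in $[-1,1]$. Each row has at most $D+\dots+D^r$ nonzero entries, and this number also bounds $\|B\|$.

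**Local limit.** We use the usual coupling with a tree (see Mossel et al., 2015). Explore the graph to depth $r+1$ from two fixed nodes. At each step, the numbers of new neighbors with the same and the opposite label converge to independent Poisson variables with means $c(1\pm\theta)/2$. The number of nodes met is bounded in probability, so w.h.p. no edge closes a cycle or joins the two explorations.

The two labeled neighborhoods therefore converge in law to independent copies of the following tree. Each node has a Poisson$(c)$ number of children. Independently of the shape, each child copies its parent's label with probability $(1+\theta)/2$ and takes the opposite label otherwise. Given the shape, the labels of the root and of a node at depth $k$ have correlation $\theta^k$.

The sums $\sum_\nu B_{\mu\nu}^2$ and $\sum_\nu B_{\mu\nu}s_\mu s_\nu$ are bounded functions of the labeled neighborhood of $\mu$. On the tree, both have expectation

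$$\Lambda=E\sum_\nu\theta^{2\operatorname{depth}(\nu)}.$$

Here $\nu$ runs over the nodes at depths $1,\dots,r$ that remain connected to the root after the deletion in step 2. By Chebyshev's inequality, $\frac1N\operatorname{tr}B^2$ and $\frac1Ns^TBs$ both converge to $\Lambda$ in probability.

**From $s$ to $g$.** Given $(A,s)$, the mean of $g^TBg$ is $\frac2{\pi M}s^TBs$. It is a sum of $O(N)$ terms of variance $O(M^{-2})$, each independent of all but $O(1)$ others. So its conditional variance tends to zero. In probability,

$$\tau(B^2)\to\alpha\Lambda,\qquad g^TBg\to\frac2\pi\alpha\Lambda,\qquad g^T\bar Bg\to\Big(\frac{4\alpha}{\pi^2}\Lambda\Big)^{1/2}.$$

As $D,r\to\infty$, monotone convergence gives $\Lambda\uparrow\sum_{k\ge1}(c\theta^2)^k=\sum_{k\ge1}\lambda^{2k}$, which may be infinite. Finally,

$$\frac{4\alpha}{\pi^2}\sum_{k\ge1}\lambda^{2k}>1\iff\lambda^2\Big(1+\frac{4\alpha}{\pi^2}\Big)>1.$$

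So for some finite $D$ and $r$ the limit of $g^T\bar Bg$ exceeds one. This proves (4). ∎

## Appendix B. The outlier

We prove Lemma 4. Constants depend only on $\sigma$ and $\alpha$, and all error terms are uniform in $K$ and $g$. Note that $\|T\|\le\sigma^{-2}$ and $(I-T)^{-1}=I+K$. Set

$$\eta=\sigma^6/4,\qquad\ell=1+\tau(K)+\eta,\qquad C_0=2+\sqrt\alpha.$$

We show that the spectrum of $Z^TTZ$ stays below $\ell$, while that of $X^TTX$ does not. We use three standard facts.

- W.h.p. $\|Z\|\le C_0$.
- *Gaussian Poincaré inequality.* A real function of $Z$ with Lipschitz constant $C$ has variance at most $C^2/M$.
- *Gordon's inequality* (Gordon, 1985). Let $U_{ij}$ and $V_{ij}$ be continuous centered Gaussian processes on a product of two compact sets. Suppose $E\,U_{ij}U_{i'j'}\ge E\,V_{ij}V_{i'j'}$ for all indices, with equality when $i=i'$. Then for every continuous function $b$,

$$P\big(\min_i\max_j(U_{ij}-b_{ij})<0\big)\le P\big(\min_i\max_j(V_{ij}-b_{ij})\le0\big).$$

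### B.1 The noise block

We claim that the event

$$\mathcal E=\{\|Z\|\le C_0,\ \ Z^TTZ\preceq(\ell-\eta/2)I\}$$

holds w.h.p. Let $\Omega=\{y:|y|\le C_0,\ y^TTy\ge\ell-\eta/2\}$. It suffices to show that w.h.p. no unit vector $v$ has $Zv\in\Omega$. We may assume that $\Omega$ is nonempty.

Let $\zeta\in\mathbb R$, $\xi\in\mathbb R^N$ and $h\in\mathbb R^{M-1}$ have fresh independent $\mathcal N(0,1/M)$ entries. Take $i=(v,y)$ with $|v|=1$ and $y\in\Omega$, and take $j=\omega$ with $|\omega|=1$. Set

$$U=\omega^TZv+\zeta,\qquad V=\omega\cdot\xi+v\cdot h,\qquad b=\omega\cdot y.$$

The covariances differ by $(1-\omega\cdot\omega')(1-v\cdot v')/M$. This is nonnegative and vanishes when $v=v'$, so Gordon's inequality applies. The two min-max values are $\min_{v,y}|Zv-y|+\zeta$ and $\operatorname{dist}(\xi,\Omega)-|h|$. Since $P(\zeta<0)=1/2$,

$$P(Zv\in\Omega\text{ for some unit }v)\le2P\big(\operatorname{dist}(\xi,\Omega)\le|h|\big).$$

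Because $I-T\succ0$, completing the square gives $|y-\xi|^2\ge y^TTy-\xi^TK\xi$ for all $y$. Hence

$$\operatorname{dist}(\xi,\Omega)^2\ge1+\eta/2+\tau(K)-\xi^TK\xi.$$

By Chebyshev's inequality, $\xi^TK\xi-\tau(K)\to0$ and $|h|^2\to1$ in probability. The claim follows.

### B.2 The resolvent

After rotating $\mathbb R^N$, we may assume $T=\operatorname{diag}(t_i)$. Let $z_i$ be the rows of $Z$, viewed as vectors. Define

$$\chi=\big(1-\operatorname{dist}(Z,\mathcal E)/a\big)_+,\qquad R=\chi\cdot(\ell I-Z^TTZ)^{-1},\qquad Y=ZRZ^T,$$

with $R=0$ where $\chi=0$. The distance is in operator norm. The constant $a>0$ is small enough that $Z^TTZ\preceq(\ell-\eta/4)I$ wherever $\chi>0$.

Both $R$ and $Y$ are positive semidefinite. They are bounded and Lipschitz in operator norm, uniformly in $N$. So $\tau(R)$ and $g^TTYTg$ have variance $O(1/M)$. Put $m=E\,\tau(R)$. It is bounded above, and it is bounded away from zero because $R\succeq(|\ell|+C_0^2\|T\|)^{-1}I$ on $\mathcal E$.

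Changing the sign of one row preserves $R$ and the law of $Z$. So $EY$ is diagonal, with entries $y_i\ge0$. Gaussian integration by parts gives

$$y_i=E[z_i\cdot Rz_i]=\frac1ME\operatorname{div}_{z_i}(Rz_i).$$

Almost everywhere on $\mathcal E$ we have $\partial R/\partial Z_{il}=t_iR(e_lz_i^T+z_ie_l^T)R$, and so

$$\operatorname{div}_{z_i}(Rz_i)=(1+t_iY_{ii})\operatorname{tr}R+t_i|Rz_i|^2.$$

Off $\mathcal E$ the divergence is $O(M)$, since $Rz_i$ is Lipschitz. As $P(\mathcal E)\to1$ and $\tau(R)$ concentrates, we get, uniformly in $i$,

$$y_i(1-mt_i)=m+o(1).$$

The $y_i$ are nonnegative and bounded. This forces $1-mt_i$ to be positive and bounded away from zero. Hence $y_i=m/(1-mt_i)+o(1)$.

Set $K_m=T(I-mT)^{-1}$ and $S=T+TYT$. Then

$$\|ES-K_m\|=o(1),\qquad\ell=\frac1m+\tau(K_m)+o(1).\tag{8}$$

For the second relation, take the expected normalized trace of $(\ell I-Z^TTZ)R=\chi I$. This gives $\ell m-\frac1M\sum_it_iy_i=1+o(1)$, and we divide by $m$. It is the equation of Marchenko and Pastur (1967). We will not need to solve it.

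### B.3 The signal column

Let $\rho=1/m-1$. Since $K=T(I-T)^{-1}$, one checks on each eigenvalue that

$$K_m=K-\rho K^2+\frac{(1-m)^2}{m}K^2(I-mT)^{-1}\succeq K-\rho K^2.\tag{9}$$

Insert (9) into the second relation of (8). This gives $\eta\ge\rho\,(1-\tau(K^2))-o(1)$, so $\rho\le\eta/\sigma+o(1)$ by (5).

Now insert (9) into the first relation. Using (5), $|Kg|^2\le\sigma^{-4}$ and $\eta\le\sigma/4$, we get

$$E\,g^TSg\ge g^TKg-\rho|Kg|^2-o(1)\ge1+\tau(K)+\sigma-\frac\eta{\sigma^5}-o(1)\ge\ell+\frac\sigma2-o(1).$$

Since $g^TSg$ concentrates, w.h.p. $\mathcal E$ holds and $g^TSg>\ell$.

On $\mathcal E$, the number $\ell-g^TSg$ is the Schur complement of the positive definite block $\ell I-Z^TTZ$ in $\ell I-X^TTX$. It is negative, so the top eigenvalue $\ell_1$ of $X^TTX$ exceeds $\ell$.

A corresponding unit eigenvector $(v_1,v')$ satisfies $(\ell_1I-Z^TTZ)v'=v_1Z^TTg$. Therefore

$$|v'|\le\frac2\eta\,C_0\|T\|\,|g|\,|v_1|.$$

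Since $v_1^2+|v'|^2=1$, this bounds $|v_1|$ below by a positive constant. ∎

## Appendix C. Exhaustive search for the binary prior

We prove Proposition 5. Both parts are first-moment bounds, of the kind used for the binary perceptron by Gardner and Derrida (1989). We condition on $w$.

### C.1 Recovery below the threshold

Here $\lambda^2(1+4\alpha/\pi^2)<0.96$ and $\theta=1$, so edges join only equal labels. Call $w'\in\{\pm1\}^M$ *compatible* if its labels $s'$ are constant on each connected component. The true $w$ is compatible.

W.h.p. there are $(c/2+o(1))N$ edges. The expected number of cycles is at most $\sum_{k\ge3}(2c)^k<\infty$. So w.h.p. a spanning forest has $(1.05+o(1))M$ edges.

Fix $w'$ and let $\varphi=\arcsin(u\cdot u')$. The signs $s_\mu s'_\mu$ are i.i.d. with mean $2\varphi/\pi$. They are independent of $(s,A)$, because $F_\mu\mapsto-F_\mu$ flips $s_\mu$ and preserves $s_\mu s'_\mu$. On a component of size $n$ they are constant with probability at most $(1/2+|\varphi|/\pi)^{n-1}$.

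Given such a graph, the expected number of compatible $w'$ with $|\varphi|\le\delta$ is thus at most

$$2^M(1/2+\delta/\pi)^{(1.05+o(1))M}.$$

This tends to zero for small $\delta$. So w.h.p. every compatible vector has $q_W\ge\sin\delta$.

The bound still holds after setting aside a fraction $\kappa$ of the nodes, provided $1.05(1-\kappa)^2>1$ and $\delta$ is small enough. Step 5 of the algorithm then gives a positive $q_S$, as in Section 5.1. ∎

### C.2 Exact recovery

Since $L(-w')=L(w')$, it suffices to consider $w'$ at Hamming distance $k$ from $w$, with $1\le k\le M/2$. By (2), the number $n$ of nodes with $s'_\mu\ne s_\mu$ is Binomial$(N,p)$, where $k/M=\sin^2(\pi p/2)$. Thus $\frac2\pi\sqrt{k/M}\le p\le\frac12$.

The two labelings give different edge probabilities to $n(N-n)$ pairs. For each such pair, the Hellinger affinity of the two edge laws is at most

$$1-\frac c{2N}\big(\sqrt{1+\theta}-\sqrt{1-\theta}\big)^2\le1-\frac{\lambda^2}{2N}.$$

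Markov's inequality applied to $\sqrt{L(w')/L(w)}$ gives

$$P\big(L(w')\ge L(w)\big)\le E\,e^{-\lambda^2n(N-n)/(2N)}\le E\big[e^{-\lambda^2n/4}+e^{-\lambda^2(N-n)/4}\big]\le2e^{-Np(1-e^{-\lambda^2/4})}.$$

By assumption this is at most $2e^{-(2-o(1))Mp}$. On the other hand,

$$\log\binom Mk\le k\log\frac{eM}k\le2\sqrt{\frac{kM}e}\le\frac\pi{\sqrt e}Mp<1.91\,Mp.$$

Since $Mp\ge\frac2\pi\sqrt M$, the union bound over all $k$ and $w'$ is at most $Me^{-\sqrt M/20}$ for large $M$. This tends to zero. ∎
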